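\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Nn}{\mathcal{N}_n}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rup}{\overline{\mathcal R}}
\newcommand{\Rlo}{\underline{\mathcal R}}

\title{The Exact Minimax Confidence Interval for Optimal Welfare without a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers inference on the welfare gain of the best treatment rule when no margin condition is imposed and the first-stage regressions are only known to have $L_2$ error at most $R$. Park (2026) smooths the rule with a sigmoid and builds a bias-aware confidence interval on a drift bound of $0.746R$. We find the shortest uniformly valid interval, with an additive error of $o(n^{-1/2})$ in its length. The result determines both the best drift and the best variance, and it is an efficiency bound that applies to all procedures. The optimal drift is computed from the covariates and never exceeds $0.354R$. The sigmoid interval is asymptotically at least $2.11$ times too long, and the factor diverges at every law without treatment ties. The optimal smoother is unique: it is a linear ramp with two treatments and sparsemax with several. The theory covers the expected maximum of any finite family of affine functions of the regressions, and it does not require $R=o(n^{-1/4})$.
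\end{abstract}

\section{Introduction}

This paper asks how short a confidence interval for optimal welfare can be when the regressions come from a machine learner and nothing restricts treatment effects near zero. Let $\gamma=(\gamma_1,\gamma_2)'$ collect the regressions of an outcome on covariates $Z$ in the treated and control arms. Under unconfoundedness, $\tau=\gamma_1-\gamma_2$ is the conditional average treatment effect, and the gain from treating exactly those who benefit is
\[
\theta=\E[\tau(Z)\ind\{\tau(Z)>0\}].
\]
The indicator prevents a direct use of debiased machine learning (DML; Chernozhukov et al., 2018).

Park (2026) replaces the indicator by a sigmoid. Write $R$ for the first-stage error $\|\hat\gamma-\gamma\|$, or for a maintained bound on it. Theorem 1 of that paper splits the estimation error into a Gaussian term and a drift of size at most
\begin{equation}\label{eq:park}
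\sqrt{2\mathrm W_0(1/\mathrm e)}\,R\approx0.746R,
\end{equation}
where $\mathrm W_0$ is the Lambert function. Its Corollary 1 turns this bound into an interval of the type in Armstrong and Koles\'ar (2020). The paper lists sharper bias bounds, other smoothers and other functionals as open directions.

We give the exact answer in these three directions, for functionals that are maxima of affine functions. With two arms and $\hat\tau=\hat\gamma_1-\hat\gamma_2$, put
\begin{equation}\label{eq:wbinary}
w=\min_{h>0}\frac{2R^2+\E[(h^2-\hat\tau(Z)^2)_+]}{4h}\le\frac{R}{\sqrt2}.
\end{equation}
Theorem \ref{thm:upper} gives a feasible estimator with a Gaussian term of variance $V/n$ and a drift of at most $w/2$. The associated interval has length
\begin{equation}\label{eq:L}
L_n=2\sigma_n\operatorname{cv}_{1-\alpha}\!\Big(\frac{w}{2\sigma_n}\Big),\qquad \sigma_n=\sqrt{V/n},
\end{equation}
up to $o_p(n^{-1/2})$, where $\operatorname{cv}_{1-\alpha}(b)$ is the $1-\alpha$ quantile of $|N(b,1)|$. Theorem \ref{thm:lower} shows that no uniformly valid interval can guarantee a length of $L_n-\epsilon/\sqrt n$, for any $\epsilon>0$. This holds whether $w$ is smaller than, comparable to, or much larger than the standard error. Theorem \ref{thm:cf} treats cross-fitting. It keeps the Gaussian term of Park (2026) and replaces \eqref{eq:park} by the smaller drift.

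Most work on this parameter obtains root-$n$ inference by restricting the distribution of $\tau(Z)$ near zero, or by assuming that the estimated rule has negligible regret. Luedtke and van der Laan (2016) use sequential refitting, and Shi et al.\ (2020) use subsample aggregation. Whitehouse et al.\ (2026) use softmax smoothing under a density condition on the nonzero gaps. Xu and Guo (2025) smooth the estimated rule adaptively and study variance optimality within a class of asymptotically linear estimators. All four allow exact ties. Chen et al.\ (2025) assume a regular level set. Ties rule out regular estimation (Hirano and Porter, 2012), so the classical efficiency bound is not available in general.

Without such restrictions, the value of any rule still gives a lower confidence bound (Luedtke and van der Laan, 2016; Ponomarev and Semenova, 2024). Smoothing gives conservative bounds (Levis et al., 2025; see also Khandamiryan and Semenova, 2026). Chernozhukov and Shi (2026) use the known sign of the bias of a smooth convex functional to widen an interval on one side only. We use a sign in the same way, and we determine how much widening is unavoidable.

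Our lower bound is set in the structure-agnostic model of Balakrishnan et al.\ (2023), who obtain minimax rates for smooth functionals. Rates for absolute-value functionals in Gaussian models are due to Lepski et al.\ (1999) and Cai and Low (2011); Koch et al.\ (2026) treat policy values with many weak signals. Our construction hides fine oscillations from the sample, an idea that goes back at least to Ritov and Bickel (1990). Matching an affine estimator to a hardest pair of hypotheses by convex duality follows Donoho (1994), Juditsky and Nemirovski (2009), Armstrong and Koles\'ar (2018), and Polyanskiy and Wu (2019). In general that method loses a constant factor. Here the saddle point can be perturbed finely enough that nothing is lost at order $n^{-1/2}$.

Section \ref{sec:setup} describes the parameters and a regret problem attached to them. Section \ref{sec:est} contains the estimator and the results, and Section \ref{sec:conc} concludes. Proofs are in the appendix.

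\section{Non-differentiable Effects and Regret}\label{sec:setup}

An observation is $W=(Y,D,Z)$, with $Y\in\mathbb R$, $D\in\{1,\dots,K\}$ and $Z\sim F$. Let $\gamma_k(z)$ and $\Omega_k(z)$ be the mean and variance of $Y$ given $Z=z$ and $D=k$. Let $e_k(z)=\Pr(D=k\mid Z=z)$. We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\E|g(Z)|^2$. The parameter is
\[
\theta=\E[m(Z,\gamma(Z))],\qquad m(z,g)=\max_{j\le J}m_j(z,g),\qquad m_j(z,g)=c_j(z)+v_j'g .
\]
The functions $c_j$ are known, and the vectors $v_j\in\mathbb R^K$ are known, fixed and not all equal. Let $d_*$ be the diameter of $\{v_1,\dots,v_J\}$, and let $r_*$ be the radius of the smallest ball containing this set. We usually drop the argument $z$.

The leading example is the \emph{welfare gain} over arm $K$. It has $J=K$, $m_j(g)=g_j-g_K$ and $r_*=\sqrt{1-1/K}$. The case $K=2$ is the parameter of Park (2026). Other examples are welfare net of known costs and the mean absolute effect $\E|\tau(Z)|$.

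A \emph{rule} is a measurable map $q$ from covariates to the probability simplex $\mathbb S\subset\mathbb R^J$. Put $v_q=\sum_jq_jv_j$ and $m_q=\sum_jq_jm_j$. The regret of $q$ is
\[
\rho_q(g)=m(g)-m_q(g)\ge0 .
\]
It is convex and $d_*$-Lipschitz in $g$. For every rule, $\theta=\E[m_q(\gamma)]+\E[\rho_q(\gamma)]$. The first term is linear in $\gamma$, so DML can estimate it. The second term has to be bounded.

Fix a first stage $\hat\gamma$ and a radius $R>0$. Write $\hat m_j=m_j(\hat\gamma)$ and $\hat m_q=m_q(\hat\gamma)$, and suppose these are square integrable. Let $\Rup(q)$ and $\Rlo(q)$ be the supremum and infimum of $\E[\rho_q(\hat\gamma+U)]$ over random vectors $U$, jointly distributed with $Z$, such that $\E|U|^2\le R^2$. For $h>0$ define
\begin{equation}\label{eq:G}
G_h(z)=\min_{q\in\mathbb S}\max_{j\le J}\Big\{\hat m_j(z)-\hat m_q(z)+\frac h2|v_j-v_q|^2\Big\}.
\end{equation}
This is a small convex quadratic program. Let $q_h(z)$ be its solution of least norm. Finally, let
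\begin{equation}\label{eq:w}
w=\min_{h>0}\Big\{\frac{R^2}{2h}+\E[G_h(Z)]\Big\},
\end{equation}
let $h^*$ be the smallest minimizer, and put $q^*=q_{h^*}$.

\section{Estimation and Inference}\label{sec:est}

We observe $n$ independent copies of $W$ from a law $P$, and $\Pn$ denotes the sample mean. Until Section \ref{sec:cf}, the estimates $\hat\gamma$ and $\hat e$ come from a separate sample and are treated as nonrandom. Throughout, $0<\alpha<1/2$ and $z_\beta=\Phi^{-1}(\beta)$.

\subsection{Estimators}\label{sec:estimators}

Let $\hat w$ and $\hat h$ be the minimum and the smallest minimizer in \eqref{eq:w} with $\Pn$ in place of $\E$. Put $\hat q=q_{\hat h}$. These quantities use only the covariates of the sample. Let $\Gamma$ be the vector of augmented inverse propensity scores (Robins et al., 1994),
\[
\Gamma_k=\hat\gamma_k(Z)+\frac{\ind\{D=k\}}{\hat e_k(Z)}\{Y-\hat\gamma_k(Z)\}.
\]
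Let $\hat V$ be the sample variance of $m_{\hat q}(\Gamma)$, and let $\hat\sigma=(\hat V/n)^{1/2}$. The estimator and the interval are
\begin{equation}\label{eq:CI}
\hat\theta=\Pn[m_{\hat q}(\Gamma)]+\frac{\hat w}2,\qquad
\mathrm{CI}_n=\Big[\hat\theta\pm\hat\sigma\operatorname{cv}_{1-\alpha}\!\Big(\frac{\hat w}{2\hat\sigma}\Big)\Big].
\end{equation}

\subsection{Theoretical Results}

The law $P$, the first stage and the radius may all vary with $n$. The positive constants $c$, $C$ and $\eta$ may not. The results hold along every sequence that satisfies the assumptions, and in this sense they are uniform.

\begin{assumption}\label{a:R}
$\|\hat\gamma-\gamma\|\le R$, where $R\to0$ and $\sqrt nR\to\infty$.
\end{assumption}
This allows $R\asymp n^{-d}$ for every $d\in(0,1/2)$, whereas Park (2026) takes $d\in(1/4,1/2)$. As in that paper, $R$ can be the oracle error or a maintained bound.

\begin{assumption}\label{a:e}
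$e_k\ge c$ and $\hat e_k\ge c$ for all $k$, and $\sqrt nR\,\|\hat e-e\|\to0$.
\end{assumption}
The product rate is the usual one in DML, and it is automatic when the propensity is known. It takes the place of Assumption 5 of Park (2026), which concerns a Riesz representer that changes with the smoothing parameter.

\begin{assumption}\label{a:mom}
$\E[|Y-\gamma_D(Z)|^{2+\eta}\mid Z,D]\le C$, and $\max_jm_j(\gamma)^2$ is uniformly integrable in $n$.
\end{assumption}
These moments are used for the central limit theorem. To state the last condition, let $\xi_k=\ind\{D=k\}\{Y-\gamma_k(Z)\}/e_k(Z)$ and define
\begin{equation}\label{eq:psi}
\psi=m(\gamma)-\theta+v_{q^*}'\xi,\qquad
V=\E[\psi^2]=\operatorname{Var}(m(\gamma))+\sum_{k=1}^K\E\Big[\frac{v_{q^*,k}^2\,\Omega_k}{e_k}\Big].
\end{equation}

\begin{assumption}\label{a:V}
$V\ge c$.
\end{assumption}

The first proposition shows that $q^*$ has the smallest possible range of bias, and that any different weighting has a larger one.

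\begin{prop}\label{prop:regret}
\begin{enumerate}
\item[(i)] $\Rlo(q^*)=0$ and $\Rup(q^*)=w$. Moreover $0<w\le r_*R$, and $w=r_*R$ if $\hat m_1=\dots=\hat m_J$.
\item[(ii)] For every rule $q$,
\[
\Rup(q)-\Rlo(q)\ge w+\frac{R}{4d_*}\|v_q-v_{q^*}\|^2 .
\]
\item[(iii)] If $\|\hat\gamma-\gamma\|\le R$ and $\rho_{q^0}(\gamma)=0$, then $\|v_{q^0}-v_{q^*}\|\le4w/R$.
\end{enumerate}
\end{prop}

The second proposition solves \eqref{eq:G} for the welfare gain.

\begin{prop}\label{prop:welfare}
For the welfare gain, $q_h(z)$ is the Euclidean projection of $\hat\gamma(z)/h$ on $\mathbb S$, and $G_h=\frac h2(1-|q_h|^2)$. For $K=2$, the weight on treatment is $\frac12+\hat\tau/(2h)$ truncated to $[0,1]$, and $w$ is given by \eqref{eq:wbinary}. If $K=2$ and Assumption \ref{a:R} holds, then:
\begin{enumerate}
\item[(i)] $w\le R^2/h+\frac h4\Pr(|\tau(Z)|<2h)$ for every $h>0$;
\item[(ii)] if $P$ is fixed and $p_0=\Pr(\tau(Z)=0)$, then $\frac14\sqrt{p_0/2}\le w/R\le\sqrt{p_0/2}+o(1)$.
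\end{enumerate}
\end{prop}

We can now state the expansion of the estimator.

\begin{thm}\label{thm:upper}
Under Assumptions \ref{a:R}--\ref{a:mom},
\[
\hat\theta-\theta=\Pn\psi+B_n+o_p(n^{-1/2}),\qquad |B_n|\le\frac w2\le\frac{r_*R}2,
\]
where $B_n=w/2-\E[\rho_{q^*}(\gamma)]$ is nonrandom. Also $\hat w=w+o_p(n^{-1/2})$ and $\hat V=V+o_p(1)$. If Assumption \ref{a:V} holds as well, then $\Pn\psi/\sigma_n\overset d\to N(0,1)$.
\end{thm}

\begin{cor}\label{cor:CI}
Under Assumptions \ref{a:R}--\ref{a:V}, $\liminf_n\Pr(\theta\in\mathrm{CI}_n)\ge1-\alpha$, and the length of the interval is $|\mathrm{CI}_n|=L_n+o_p(n^{-1/2})$, with $L_n$ as in \eqref{eq:L}.
\end{cor}

The length $L_n$ depends on the covariate law, the propensity and the outcome variances. We therefore state optimality over laws that nearly share these features with $P$. Put $\epsilon_n=(nR)^{-1/2}$, which tends to zero. Let $\Nn$ be the set of laws $Q$ with propensity $e$ such that
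\[
\Big|\frac{dF_Q}{dF}-1\Big|\le\epsilon_n,\qquad
\int|\gamma_Q-\hat\gamma|^2dF_Q\le R^2,\qquad
\sum_k\int|\Omega_{Q,k}-\Omega_k|\,dF\le\sqrt R,
\]
and $\E_Q[|Y-\gamma_{Q,D}(Z)|^{2+\eta}\mid Z,D]\le\bar C$. A lower bound over $\Nn$ also applies to procedures that are valid over any larger model.

\begin{thm}\label{thm:lower}
Let Assumptions \ref{a:R}--\ref{a:V} hold, let $F$ be atomless, and let the constant $\bar C$ be sufficiently large. Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] The interval \eqref{eq:CI} satisfies $\liminf_n\inf_{Q\in\Nn}Q^n(\theta(Q)\in\mathrm{CI}_n)\ge1-\alpha$ and
\[
\sup_{Q\in\Nn}Q^n\big(|\mathrm{CI}_n|>L_n+\epsilon/\sqrt n\big)\to0 .
\]
\item[(ii)] Any intervals $C_n$ with $\liminf_n\inf_{Q\in\Nn}Q^n(\theta(Q)\in C_n)\ge1-\alpha$ satisfy
\[
\liminf_n\sup_{Q\in\Nn}Q^n\big(|C_n|>L_n-\epsilon/\sqrt n\big)>0 .
\]
\item[(iii)] Any estimators $\tilde\theta_n$ satisfy
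\[
\liminf_n\sup_{Q\in\Nn}\frac{\E_Q[(\tilde\theta_n-\theta(Q))^2]}{V/n+w^2/4}\ge1 .
\]
\end{enumerate}
The procedures in (ii) and (iii) may be randomized and may depend on $\hat\gamma$, $R$ and $P$.
\end{thm}

In particular, the shortest valid fixed-length interval has length $L_n+o(n^{-1/2})$. When $\sqrt nw\to0$, this is the Wald length $2z_{1-\alpha/2}\sigma_n+o(n^{-1/2})$. When $\sqrt nw\to\infty$, it is $w+2z_{1-\alpha}\sigma_n+o(n^{-1/2})$, and both terms are sharp. The second form is familiar from partial identification (Imbens and Manski, 2004), although $\theta$ is point identified here. The criterion is the length that a procedure can guarantee. An interval of random length may be shorter at particular laws.

\begin{rem}
Take the welfare gain with $K=2$. The interval of Park (2026) is at least twice as long as \eqref{eq:park}, while $L_n\le R/\sqrt2+O(n^{-1/2})$. The lower limit of the ratio of the lengths is therefore at least $4\sqrt{\mathrm W_0(1/\mathrm e)}>2.11$. At a fixed law, Proposition \ref{prop:welfare}(ii) raises this to $2.11/\sqrt{p_0}$. The factor is $4.22$ for the tie probability $p_0=1/4$ of that paper's simulation design, and it is infinite when $p_0=0$. The mean squared error criterion in that paper has minimum value $V^0/n+0.557R^2$, with $V^0$ as in Section \ref{sec:cf}. The same criterion for $\hat\theta$ is $V/n+w^2/4\le V/n+R^2/8$, which matches Theorem \ref{thm:lower}(iii).
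\end{rem}

\begin{rem}
The interval adapts to a margin condition when one holds. Suppose $\Pr(|\tau(Z)|\le t)\le Ct^\kappa$ for all $t>0$. Proposition \ref{prop:welfare}(i) gives $w=O(R^{(2+2\kappa)/(2+\kappa)})$. If $R=o(n^{-(2+\kappa)/(4+4\kappa)})$, then $\sqrt nw\to0$, and by Proposition \ref{prop:regret}(iii) our interval is equivalent to the efficient Wald interval. This is the first-stage rate in Theorem 3.3 of Whitehouse et al.\ (2026), whose smoothing parameter has to be chosen in light of $\kappa$. Their theorem also permits ties. With a fixed mass of ties, $w$ is of order $R$. By Theorem \ref{thm:lower}, no interval can then have both valid coverage and length of order $n^{-1/2}$ throughout $\Nn$.
\end{rem}

\subsection{Cross-Fitting}\label{sec:cf}

Split the sample into a fixed number of folds, with sizes $n_\ell\ge cn$. Let $\hat\gamma_\ell$, $\hat e_\ell$ and $R_\ell$ depend only on data outside fold $\ell$. The oracle choice $R_\ell=\|\hat\gamma_\ell-\gamma\|$ is allowed. Compute $\hat\theta_\ell$, $\hat w_\ell$ and $\hat V_\ell$ on fold $\ell$ as in Section \ref{sec:estimators}, and let $w_\ell$ be given by \eqref{eq:w}. Let $\hat\theta^{\rm cf}$, $\hat V^{\rm cf}$, $\bar w$ and $\bar R^2$ be the averages of $\hat\theta_\ell$, $\hat V_\ell$, $w_\ell$ and $R_\ell^2$ with weights $n_\ell/n$. With $\omega_\ell=(\sqrt nR_\ell)^{-1/2}$, define
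\[
\mathrm{CI}^{\rm cf}_n=\Big[\hat\theta^{\rm cf}\pm\Big\{z_{1-\alpha/2}\sqrt{\hat V^{\rm cf}/n}+\sum_\ell\frac{n_\ell}n\Big(\frac12+\omega_\ell\Big)\hat w_\ell\Big\}\Big].
\]
Let $q^0$ put equal weight on the maximizers of $m_j(\gamma)$. Define $\psi^0$ and $V^0$ by \eqref{eq:psi} with $q^0$ in place of $q^*$. For the binary welfare gain, $V^0$ is the variance in Park (2026), and with oracle radii $\bar R$ is the error norm used there.

\begin{thm}\label{thm:cf}
Suppose that Assumption \ref{a:mom} holds and $V^0\ge c$. Suppose that, for each fold, the inequalities in Assumptions \ref{a:R} and \ref{a:e} hold with probability tending to one and the limits hold in probability. Then
\[
\hat\theta^{\rm cf}-\theta=\Pn\psi^0+B_n^{\rm cf}+o_p(n^{-1/2}),\qquad
|B_n^{\rm cf}|\le\{\tfrac12+o_p(1)\}\bar w,\qquad \bar w\le r_*\bar R .
\]
Moreover $\liminf_n\Pr(\theta\in\mathrm{CI}_n^{\rm cf})\ge1-\alpha$, and
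\[
|\mathrm{CI}_n^{\rm cf}|=\{1+o_p(1)\}\big(\bar w+2z_{1-\alpha/2}\sqrt{V^0/n}\big).
\]
\end{thm}

The drift now depends on the same observations as the Gaussian term, so we do not use the folded normal. In return, the theorem does not assume normality conditional on the first stage or consistency of the standard error, both of which are hypotheses of Theorem 1 in Park (2026). The length agrees to first order with \eqref{eq:L}, evaluated at $(\bar w,V^0)$, when $\sqrt n\bar w$ tends to zero or to infinity. We do not claim optimality to order $o(n^{-1/2})$ for this version.

\subsection{Other Smoothing Functions}

Let $\phi$ be a smooth approximation to $t\mapsto t_+$ with $0\le\phi'\le1$, such as log-sum-exp. Its orthogonal score $\phi(\hat\tau)+\phi'(\hat\tau)(\Gamma_1-\Gamma_2-\hat\tau)$ equals the score for the value of the rule $\phi'(\hat\tau)$, plus a known function of $Z$. By Proposition \ref{prop:regret}(ii), its range of bias exceeds $w$ by at least $R\|\phi'(\hat\tau)-q_1^*\|^2/(2\sqrt2)$. The ramp is thus the only optimal weight, up to null sets.

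The shapes themselves are known. Projection on the simplex is the sparsemax map of Martins and Astudillo (2016), and it arises from the quadratic smoothing of Nesterov (2005). The ramp is the minimax-regret allocation of Manski (2007) for an effect known to lie in $[\hat\tau-h,\hat\tau+h]$. The worst case of a positive part under a second-moment constraint goes back to Scarf (1958). What we add is that these shapes, with the bandwidth $\hat h$, attain the minimax length.

\section{Conclusion}\label{sec:conc}

Given an $L_2$ bound on the first-stage error, expected maxima of regressions have an exact efficiency bound even without a margin condition. It consists of a variance $V$ and a drift $w/2$, and one feasible estimator attains both.

Three limits of the analysis should be kept in mind. The radius $R$ is an input, and we do not estimate it. The lower bound leaves the support of $Y$ unrestricted and imposes no structure on $\gamma$, so further knowledge such as smoothness may allow shorter intervals. The results are asymptotic, and we report no simulations.

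\appendix

\section{Auxiliary Facts}\label{app:aux}

\paragraph{The critical value.} Write $\operatorname{cv}=\operatorname{cv}_{1-\alpha}$. It solves $\Phi(\operatorname{cv}(x)-x)-\Phi(-\operatorname{cv}(x)-x)=1-\alpha$ for $x\ge0$. Hence $z_{1-\alpha}\le\operatorname{cv}(x)-x\le z_{1-\alpha/2}$, and $\operatorname{cv}(x)-x\to z_{1-\alpha}$ as $x\to\infty$. Implicit differentiation gives $\operatorname{cv}'(x)=\tanh(x\operatorname{cv}(x))$. Both $\operatorname{cv}'(x)$ and $\operatorname{cv}(x)-x\operatorname{cv}'(x)$ are therefore bounded, so $(\sigma,b)\mapsto\sigma\operatorname{cv}(b/\sigma)$ is Lipschitz.

\paragraph{A norm inequality.} Let $y$ and $\delta$ lie in a Hilbert space, and let $a>0$. Put $x^*=(a,y)$ and $x=(a,y-\delta)$. Then
\begin{equation}\label{eq:norm}
\mathcal D:=\|x\|-\|x^*\|+\frac{\langle\delta,y\rangle}{\|x^*\|}\ \ge\ \frac{a^2}{\|x^*\|^2}\cdot\frac{\|\delta\|^2}{2\|x\|}.
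\end{equation}
Indeed, with $\beta=\langle x,x^*\rangle/\|x^*\|$ we have $\mathcal D=\|x\|-\beta\ge(\|x\|^2-\beta^2)/(2\|x\|)$. The numerator is the squared distance of $x$ from the line spanned by $x^*$. It equals $\|\delta\|^2-\langle\delta,y\rangle^2/\|x^*\|^2$, and Cauchy--Schwarz gives \eqref{eq:norm}.

\paragraph{Saddle points.} A continuous convex-concave function on a product of nonempty, closed, bounded, convex subsets of Hilbert spaces has a saddle point (Ekeland and Temam, 1976, Chapter VI, Proposition 2.1).

\paragraph{Local asymptotic normality.} Consider experiments indexed by $t\in\mathbb R$. Suppose that, under $t=0$, the log likelihood ratio of each $t$ to $0$ is $tN_n-t^2/2+o_p(1)$ with $N_n\overset d\to N(0,1)$. The following hold, also for randomized procedures.
\begin{enumerate}
\item[(T)] Tests of asymptotic level $\alpha$ at $0$ have limiting power at most $\Phi(t-z_{1-\alpha})$ at $t>0$ (van der Vaart, 1998, Theorem 15.4).
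\item[(M)] Let $l\ge0$ have closed, convex, symmetric sublevel sets. For any statistics $T_n$, $\sup_I\liminf_n\max_{t\in I}\E_t[l(T_n-t)]\ge\E[l(N(0,1))]$, where $I$ ranges over finite sets (van der Vaart and Wellner, 1996, Theorem 3.11.5).
\end{enumerate}

\section{Proofs of Results}

\subsection{Proposition \ref{prop:regret}}

\begin{proof}
\emph{Step 1: pointwise bounds.} The map $h\mapsto G_h(z)$ is Lipschitz, and $G_h\ge0$. Some $v_j$ is at distance at least $d_*/2$ from $v_q$, which gives the first inequality in
\begin{equation}\label{eq:Gbounds}
\frac{hd_*^2}8-\max_{j,j'}|\hat m_j-\hat m_{j'}|\le G_h\le\frac{hr_*^2}2 .
\end{equation}
For the second, put $\operatorname{var}(q)=\sum_jq_j|v_j-v_q|^2\le r_*^2$, and let $q$ maximize $\hat m_q+\frac h2\operatorname{var}(q)$ over $\mathbb S$. The derivative toward vertex $j$ is $\hat m_j-\hat m_q+\frac h2\{|v_j-v_q|^2-\operatorname{var}(q)\}$, and it is nonpositive. This proves \eqref{eq:Gbounds}.

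It follows that the minimum in \eqref{eq:w} is attained and that $0<w\le r_*R$. If all $\hat m_j$ coincide, then $G_h\ge hr_*^2/2$, and so $w=r_*R$. Next, for any vector $u$,
\begin{equation}\label{eq:point}
\rho_{q_h}(\hat\gamma+u)=\max_j\{\hat m_j-\hat m_{q_h}+(v_j-v_{q_h})'u\}\le G_h+\frac{|u|^2}{2h}.
\end{equation}
In particular $\Rup(q^*)\le w$.

\emph{Step 2: a game.} For rules $q$ and $p$, define
\[
S(q,p)=\E\sum_jp_j|v_j-v_q|^2=\E[\operatorname{var}(p)]+\|v_p-v_q\|^2,\qquad
\Psi(q,p)=\E[\hat m_p-\hat m_q]+R\sqrt{S(q,p)} .
\]
Then $\Rup(q)=\sup_p\Psi(q,p)$. For ``$\le$'', let $p$ be the law, given $Z$, of an index maximizing $m_j(\hat\gamma+U)$, and apply Cauchy--Schwarz. For ``$\ge$'', draw an index $A$ from $p(Z)$ and take $U$ proportional to $v_A-v_q$.

The function $\Psi$ is continuous on pairs of rules in $L_2(F)$, convex in $q$ and concave in $p$. Let $(\tilde q,p)$ be a saddle point. Its value is $\min_q\Rup(q)$. This value is positive: moving weight $\lambda$ from $\tilde q$ to a vertex farthest from $v_{\tilde q}$ gives a rule $p'$ with $\Psi(\tilde q,p')\ge R\sqrt\lambda\,d_*/2-O(\lambda)$. The value is also at most $\Psi(p,p)\le R\sqrt{S(\tilde q,p)}$. Hence $S(\tilde q,p)>0$.

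Put $\tilde h=R/\sqrt{S(\tilde q,p)}$. The first-order condition in $p$ says that $p$ is carried by the maximizers of $\hat m_j+\frac{\tilde h}2|v_j-v_{\tilde q}|^2$. Therefore
\[
\min_q\Rup(q)=\frac{R^2}{2\tilde h}+\E\max_j\Big\{\hat m_j-\hat m_{\tilde q}+\frac{\tilde h}2|v_j-v_{\tilde q}|^2\Big\}\ge w\ge\Rup(q^*).
\]
So $\Rup(q^*)=w$, and $(q^*,p)$ is also a saddle point.

\emph{Step 3: structure of the saddle point.} From here on write
\[
h=h^*,\quad y=v_p-v_{q^*},\quad a^2=\E[\operatorname{var}(p)],\quad s^2=a^2+\|y\|^2,\quad \bar g=\hat\gamma+hy .
\]
Both inequalities in
\[
w=\Psi(q^*,p)\le\E[\hat m_p-\hat m_{q^*}]+\frac{R^2}{2h}+\frac{hs^2}2\le\frac{R^2}{2h}+\E[G_h]=w
\]
are equalities. Thus $hs=R$ and, almost surely,
\begin{equation}\label{eq:active}
\hat m_j-\hat m_{q^*}+\frac h2|v_j-v_{q^*}|^2=G_h\quad\text{whenever }p_j>0 .
\end{equation}
The first-order condition in $q$ is $\E[m_q(\bar g)-m_{q^*}(\bar g)]\le0$ for all rules $q$. Hence
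\begin{equation}\label{eq:zero}
\rho_{q^*}(\bar g)=0\quad\text{almost surely.}
\end{equation}
Taking $q=p$ in that condition gives $\E[\hat m_p-\hat m_{q^*}]+h\|y\|^2\le0$. On the other hand, \eqref{eq:active} gives $\E[\hat m_p-\hat m_{q^*}]+hs^2/2\ge0$. Consequently
\begin{equation}\label{eq:half}
\|y\|^2\le s^2/2\le a^2,\qquad \|\bar g-\hat\gamma\|\le R/\sqrt2 .
\end{equation}
By \eqref{eq:zero} and \eqref{eq:half}, $\Rlo(q^*)=0$. This proves (i).

\emph{Step 4: parts (ii) and (iii).} Put $\delta=v_q-v_{q^*}$. By \eqref{eq:zero}, $\rho_q(\bar g)=\hat m_{q^*}-\hat m_q-h\delta'y$. With $\mathcal D$ from \eqref{eq:norm},
\[
\Rup(q)-w\ge\Psi(q,p)-\Psi(q^*,p)=\E[\rho_q(\bar g)]+R\mathcal D\ge\Rlo(q)+\frac{R\|\delta\|^2}{4d_*}.
\]
The last step uses \eqref{eq:half} and $\|x\|^2=S(q,p)\le d_*^2$. This is (ii).

For (iii), put $\beta=\|v_{q^0}-v_{q^*}\|$. Since $m_{q^0}(\gamma)\ge m_{q^*}(\gamma)$, we have $\E[\hat m_{q^0}-\hat m_{q^*}]\ge-R\beta$. The rule $p'=\frac34q^*+\frac14q^0$ has $S(q^*,p')\ge\beta^2/4$. Hence $w\ge\Psi(q^*,p')\ge-R\beta/4+R\beta/2$.
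\end{proof}

The proofs of the theorems keep the notation of Step 3. Under Assumptions \ref{a:R} and \ref{a:mom}, $\E\max_j|\hat m_j|$ is bounded. So \eqref{eq:Gbounds}, $\E[G_h]\le r_*R$ and $hs=R$ imply
\begin{equation}\label{eq:h}
R/d_*\le h=O(1),\qquad \sqrt n\,s\to\infty,\qquad \|\gamma-\bar g\|\le2R,
\end{equation}
where the last bound uses \eqref{eq:half}.

\subsection{Proposition \ref{prop:welfare}}

\begin{proof}
In this proof $h>0$ is arbitrary. The objective in \eqref{eq:G} is
\[
\max_j(\hat\gamma_j-hq_j)-q'\hat\gamma+\tfrac h2(1+|q|^2).
\]
The projection $\pi$ of $\hat\gamma/h$ has coordinates $\pi_j=(\hat\gamma_j-\nu)_+/h$ for some $\nu$. At $q=\pi$ the maximum equals $\nu$, and $\pi'\hat\gamma=\nu+h|\pi|^2$. So the objective equals $\frac h2(1-|\pi|^2)$.

Now replace the maximum by the average over the $k$ indices in the support of $\pi$. This gives a strictly convex minorant that agrees with the objective at $\pi$. Its gradient at $\pi$ equals $-\nu-h/k$ on the support and is at least $-\nu$ elsewhere. Hence $\pi$ is the unique minimizer. For $K=2$ this gives the ramp and $G_h=(h^2-\hat\tau^2)_+/(4h)\le\frac h4\ind\{|\hat\tau|<h\}$.

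Since $\|\hat\tau-\tau\|^2\le2R^2$, we have $\Pr(|\hat\tau|<h)\le\Pr(|\tau|<h+t)+2R^2/t^2$ for every $t>0$. Taking $t=h$ proves (i). Taking $h=xR$ and $t=\sqrt R$ gives $\limsup w/R\le1/(2x)+xp_0/4$, and the infimum over $x>0$ is $\sqrt{p_0/2}$. Finally, apply Proposition \ref{prop:regret}(iii) to the optimal rule that treats all ties and to the one that treats none. The triangle inequality gives $\sqrt{2p_0}\le8w/R$.
\end{proof}

\subsection{Theorem \ref{thm:upper} and Corollary \ref{cor:CI}}

\begin{proof}
\emph{Step 1: the estimated rule.} Let $\Psi_n$, $\|\cdot\|_n$, $\hat a$ and $\hat s$ be the sample analogues of $\Psi$, $\|\cdot\|$, $a$ and $s$, with $q^*$ and $p$ held fixed. The quantity $\hat s^2$ is an average of variables in $[0,d_*^2]$ with mean $s^2$. Hence
\[
\E(\hat s-s)^2\le\E(\hat s^2-s^2)^2/s^2\le d_*^2/n,
\]
and the same bound holds for $\hat a-a$. Put $\kappa_n=|\hat s-s|$. By \eqref{eq:h}, $\kappa_n=O_p(n^{-1/2})=o_p(s)$. By \eqref{eq:half}, with probability tending to one, $\hat s\le2s$ and $\hat a^2/\hat s^2\ge1/3$. We work on this event.

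Let $\delta=v_{\hat q}-v_{q^*}$, $T=\Pn[\rho_{\hat q}(\bar g)]\ge0$ and $\tilde w=R^2/(2h)+\Pn G_h$. The inequality $R\sqrt S\le R^2/(2\hat h)+\hat hS/2$ and the definition of $\hat w$ give
\[
\Psi_n(\hat q,p)\le\hat w\le\tilde w .
\]
Properties \eqref{eq:active} and \eqref{eq:zero} hold at the sample points almost surely. They yield
\[
\tilde w=\Psi_n(q^*,p)+\tfrac h2\kappa_n^2,\qquad
\Psi_n(\hat q,p)-\Psi_n(q^*,p)=T+R\mathcal D_n+(h-R/\hat s)\Pn[\delta'y],
\]
where $\mathcal D_n$ is the quantity in \eqref{eq:norm} for the empirical norm. The last term is at most $h\kappa_n\|\delta\|_n$ in absolute value, because $\|y\|_n\le\hat s$. By \eqref{eq:norm}, $\mathcal D_n\ge\|\delta\|_n^2/\{6(2s+\|\delta\|_n)\}$. Therefore
\begin{equation}\label{eq:basic}
0\ge\hat w-\tilde w\ge T+\frac h{18}\min\{\|\delta\|_n^2,\,s\|\delta\|_n\}-h\kappa_n\|\delta\|_n-\frac h2\kappa_n^2 .
\end{equation}
Since $\kappa_n=o_p(s)$, this excludes $\|\delta\|_n\ge s$ with probability tending to one. Then \eqref{eq:basic} gives
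\[
\|\delta\|_n=O_p(n^{-1/2}),\qquad T=O_p(n^{-1}),\qquad \hat w-\tilde w=O_p(n^{-1}).
\]
Also $\E[G_h^2]\le hr_*^2w/2\to0$. Hence $\hat w=w+o_p(n^{-1/2})$.

\emph{Step 2: the expansion.} Put $\zeta=\Gamma-\gamma-\xi$. Then
\begin{equation}\label{eq:decomp}
m_{\hat q}(\Gamma)-\theta-\psi=-\rho_{\hat q}(\gamma)+\delta'\xi+v_{\hat q}'\zeta .
\end{equation}
Direct calculation gives $\E[\zeta_k\mid Z]=(e_k/\hat e_k-1)(\gamma_k-\hat\gamma_k)$. It also bounds $\E[|\zeta|^2\mid Z]$ by a constant times $|\hat e-e|^2+|\hat\gamma-\gamma|^2$. Note that $\|\hat e-e\|\to0$ by Assumptions \ref{a:R} and \ref{a:e}. Given all the covariates, $\hat q$ is fixed. Conditional means and variances then show that
\[
\Pn[\delta'\xi]=O_p(n^{-1}),\qquad
\Pn[v_{\hat q}'\zeta]=O_p\Big(R\|\hat e-e\|+\frac{R+\|\hat e-e\|}{\sqrt n}\Big)=o_p(n^{-1/2}).
\]
By \eqref{eq:zero} and \eqref{eq:h},
\[
\Pn[\rho_{\hat q}(\gamma)-\rho_{q^*}(\gamma)]=T-\Pn[\delta'(\gamma-\bar g)]=O_p(n^{-1}+Rn^{-1/2}).
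\]
Further, $0\le\rho_{q^*}(\gamma)\le d_*|\gamma-\bar g|$, so $\Pn[\rho_{q^*}(\gamma)]=\E[\rho_{q^*}(\gamma)]+O_p(Rn^{-1/2})$. Averaging \eqref{eq:decomp} proves the expansion. Proposition \ref{prop:regret}(i) gives $|B_n|\le w/2$.

\emph{Step 3: variance and coverage.} We have $\rho_{\hat q}(\gamma)\le\rho_{\hat q}(\bar g)+d_*|\gamma-\bar g|$ and $\Pn[\rho_{\hat q}(\bar g)^2]\le nT^2=o_p(1)$. Together with the conditional moment bounds of Step 2, this shows that the right side of \eqref{eq:decomp} has empirical mean square $o_p(1)$. Since $\psi^2$ is uniformly integrable, $\hat V=V+o_p(1)$. When $V\ge c$, the Lindeberg theorem gives $\Pn\psi/\sigma_n\overset d\to N(0,1)$.

The Lipschitz property in Appendix \ref{app:aux} gives $|\mathrm{CI}_n|=L_n+o_p(n^{-1/2})$. The normal approximation is uniform over intervals, and $B_n$ is nonrandom. So the coverage is
\[
\Pr\big(|N(B_n/\sigma_n,1)|\le\operatorname{cv}(w/(2\sigma_n))\big)+o(1)\ge1-\alpha+o(1).\qedhere
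\]
\end{proof}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}[Proof of (i)]
Take any sequence $Q\in\Nn$, and mark its quantities with the subscript $Q$. Since $\|\gamma_Q-\gamma\|=O(R)$ and $dF_Q/dF\to1$ uniformly, the sequence satisfies Assumptions \ref{a:R}--\ref{a:mom}. The functions $G_h\ge0$ do not depend on the law. So \eqref{eq:w} gives
\[
|w_Q-w|\le\epsilon_nw\le r_*\sqrt{R/n}=o(n^{-1/2}).
\]
By \eqref{eq:point}, $\Rup(q_Q^*)\le w_Q/(1-\epsilon_n)=w+o(R)$, where $\Rup$ is computed under $F$. Proposition \ref{prop:regret}(ii) then gives $\|v_{q_Q^*}-v_{q^*}\|\to0$. With \eqref{eq:psi} and the definition of $\Nn$, this shows that $V_Q=V+o(1)$. Hence $L_{n,Q}=L_n+o(n^{-1/2})$, and Corollary \ref{cor:CI} applies along the sequence.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Put $\theta_0=\E[m(\bar g)]$. For each fixed $t\in\mathbb R$ and all large $n$, we construct a law $Q_t\in\Nn$ and a prior $\Pi_t$ on $\Nn$ with the following properties.
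\begin{enumerate}
\item[(a)] The laws $Q_t^n$ are obtained, by a randomization that does not depend on $t$, from experiments to which (T) and (M) apply.
\item[(b)] The total variation distance between $Q_t^n$ and $\int Q^nd\Pi_t(Q)$ tends to zero.
\item[(c)] $\theta(Q)=\theta_0+w+t\sigma_n+o(n^{-1/2})$, uniformly over a set of $\Pi_t$-probability one.
\item[(d)] $\theta(Q_0)=\theta_0$. If $\sqrt nw$ is bounded, then $\theta(Q_t)=\theta_0+t\sigma_n+o(n^{-1/2})$.
\end{enumerate}

\emph{Step 1: a tilt in the direction $\psi$.} Under $P$, let $\varepsilon=Y-\gamma_D(Z)$, $\psi_1=m(\gamma)-\theta$ and $\psi_2=v_{q^*}'\xi$. Truncate $\psi_1$ and $\psi_2$ at $\pm R^{-1/4}$. Center the first by its mean and the second by its mean given $(Z,D)$, and call the results $\varphi_1$ and $\varphi_2$. Uniform integrability gives $\E(\varphi_i-\psi_i)^2\to0$.

Put $t_n=t/\sqrt{nV}$. Let $\mu_t$ be the law of $(Z,D,\varepsilon)$ with density $(1+t_n\varphi_1)(1+t_n\varphi_2)$ relative to its law under $P$. Here $\sup|t_n\varphi_i|=O(R^{-1/4}n^{-1/2})$, which is both $o(\epsilon_n)$ and $o(\sqrt R)$. Expanding the logarithm gives, under $\mu_0^n$,
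\begin{equation}\label{eq:LAN}
\log\frac{d\mu_t^n}{d\mu_0^n}=t\,\frac{\Pn\psi}{\sigma_n}-\frac{t^2}2+o_p(1).
\end{equation}
Under $\mu_t$ the covariate law is $dF_t=(1+t_n\varphi_1)dF$, and the propensity is still $e$. Given $Z$ and $D=k$, the mean of $\varepsilon$ is
\[
\Delta_k(Z)=t_n\E[\varepsilon\varphi_2\mid Z,D=k],\qquad \sup|\Delta|=O(n^{-1/2}),
\]
and its variance is $\Omega_k+o(\sqrt R)$ uniformly. Write $\|\cdot\|_t$ for the norm of $L_2(F_t)$. By \eqref{eq:zero} and $\|\bar g-\gamma\|\to0$,
\begin{align}
\int m_{q^*}(\bar g+\Delta)\,dF_t&=\theta_0+t_n\E[\varphi_1m(\bar g)]+t_n\E[\varphi_2\psi_2]+o(n^{-1/2})\notag\\
&=\theta_0+t\sigma_n+o(n^{-1/2}).\label{eq:value}
\end{align}

\emph{Step 2: the laws $Q_t$.} Draw $(Z,D,\varepsilon)$ from $\mu_t$. Given these, draw an unobserved index $A$ from $p(Z)$, and set
\begin{equation}\label{eq:Y}
Y=\bar g_D(Z)+2h\,(v_A-v_p(Z))_D+\varepsilon .
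\end{equation}
Let $Q_t$ be the law of $(Y,D,Z)$. Property (a) follows from \eqref{eq:LAN}.

The regression under $Q_t$ is $\bar g+\Delta$. By \eqref{eq:half}, $\|\bar g+\Delta-\hat\gamma\|_t\le R/\sqrt2+o(R)$. The middle term of \eqref{eq:Y} is bounded by \eqref{eq:h}, and it adds at most $4h^2a^2\le4R^2$ to the integrated variances. Hence $Q_t\in\Nn$ for large $n$, with a constant $\bar C$ that does not depend on $t$.

Clearly $\theta(Q_0)=\theta_0$. If $\Delta=0$, the regret of $q^*$ under $Q_t$ is zero. Otherwise put $\beta=5\sup|\Delta|/R=O(1/(\sqrt nR))$, which tends to zero. Then $\|\bar g+\Delta/\beta-\hat\gamma\|\le R$. Convexity and \eqref{eq:zero} give
\[
\E[\rho_{q^*}(\bar g+\Delta)]\le\beta\,\E[\rho_{q^*}(\bar g+\Delta/\beta)]\le\beta w .
\]
Together with \eqref{eq:value} and $F_t\le2F$, this proves (d).

\emph{Step 3: the priors.} Partition the covariate space into $n^3$ cells of $F$-measure $n^{-3}$. Attach an independent uniform variable to each cell. Let $j(z)$ be the quantile of the distribution $p(z)$ at the variable of the cell containing $z$. Then $j(z)$ has law $p(z)$, and its values in different cells are independent.

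Given the function $j(\cdot)$ and a number $\lambda\in[0,2]$, define a law $Q$ as in Step 2, with one change: with probability $\lambda/2$, set $A=j(Z)$ instead of drawing $A$. The regression under $Q$ is $\hat\gamma+u$, where
\[
u=hy+\Delta+\lambda h\,(v_{j(z)}-v_p).
\]
With $a_t^2=\int\operatorname{var}(p)\,dF_t$, the prior mean of $\|u\|_t^2$ is $\|hy+\Delta\|_t^2+\lambda^2h^2a_t^2$. Choose $\lambda$ so that this equals $R^2-1/n$. To see that this is possible, note that
\[
\|hy+\Delta\|_t^2=h^2\|y\|^2+O(R/\sqrt n),\qquad h^2a_t^2=h^2a^2+O(R/\sqrt n),
\]
while $h^2\|y\|^2+h^2a^2=R^2$ and $h^2a^2\ge R^2/2$. So the solution satisfies
\begin{equation}\label{eq:lambda}
\lambda=1+O\big(1/(\sqrt nR)\big).
\end{equation}

We next compute the prior mean of $\theta(Q)$. Use the index $j(z)$ and \eqref{eq:active} for the lower bound below, and \eqref{eq:point} for the upper bound:
\[
G_h+\frac{|u|^2-|u-h(v_{j(z)}-v_{q^*})|^2}{2h}\le\rho_{q^*}(\hat\gamma+u)\le G_h+\frac{|u|^2}{2h}.
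\]
Here $u-h(v_{j(z)}-v_{q^*})=\Delta+(\lambda-1)h(v_{j(z)}-v_p)$. By \eqref{eq:lambda}, its mean square over $F_t$ and the prior is $O(1/n)$. The prior mean of $\int\rho_{q^*}(\hat\gamma+u)\,dF_t$ is therefore
\[
\int G_h\,dF_t+\frac{R^2}{2h}+O\Big(\frac1{nh}\Big)=w+O\Big(\epsilon_nw+\frac1{nR}\Big)=w+o(n^{-1/2}).
\]
The prior mean of $\int m_{q^*}(\hat\gamma+u)\,dF_t$ is the left side of \eqref{eq:value}. Adding the two, the prior mean of $\theta(Q)$ is $\theta_0+w+t\sigma_n+o(n^{-1/2})$.

The function $u$ is uniformly bounded. So $\|u\|_t^2$ and $\theta(Q)-\int m(\hat\gamma)\,dF_t$ are each a sum of $n^3$ independent terms of size $O(n^{-3})$. By Chebyshev's inequality, both lie within $1/n$ of their means with prior probability $1-O(1/n)$. Let $\Pi_t$ be the prior conditioned on this event. Then (c) holds.

On this event $\|u\|_t\le R$, and hence $h\|v_{j(\cdot)}-v_p\|_t=O(R)$. The middle term of \eqref{eq:Y} again adds only $O(R^2)$ to the integrated variances, and it is bounded. So $\Pi_t$ is carried by $\Nn$.

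The covariates have law $F_t^n$ under every $Q$ just constructed. They fall in distinct cells with probability $1-O(1/n)$. Given such covariates, and under the unconditioned prior, the $j(Z_i)$ are independent with laws $p(Z_i)$. The same is then true of the indices $A_i$, exactly as under $Q_t^n$. Conditioning the prior changes the mixture by $O(1/n)$ in total variation. This proves (b).

\emph{Step 4: intervals.} Suppose that (ii) fails. Then, along a subsequence,
\[
\sup_{Q\in\Nn}Q^n(|C_n|>L_n-\epsilon'\sigma_n)\to0
\]
for some $\epsilon'>0$, because $V$ is bounded. Pass to a further subsequence along which $w/(2\sigma_n)\to b\in[0,\infty]$.

If $b=\infty$, then $L_n=w+2z_{1-\alpha}\sigma_n+o(\sigma_n)$. Choose $t>0$ with $2z_{1-\alpha}-\epsilon'<t<2z_{1-\alpha}$. The test that rejects when $\theta_0\notin C_n$ has asymptotic level $\alpha$ under $Q_0$. By (c), an interval of length at most $L_n-\epsilon'\sigma_n$ cannot contain both $\theta_0$ and a value $\theta(Q)$ drawn from $\Pi_t$. By (b), the test therefore has power at least $1-\alpha-o(1)$ under $Q_t$. This contradicts (T), since $\Phi(t-z_{1-\alpha})<1-\alpha$.

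If $b<\infty$, let $T_n=(\text{midpoint of }C_n-\theta_0-w/2)/\sigma_n$, with $T_n=0$ if there is no midpoint. On this scale the parameter is $t-b+o(1)$ under $Q_t$ and $t+b+o(1)$ under $\Pi_t$. Choose $k$ with $\max\{b,\operatorname{cv}(b)-\epsilon'/2\}<k<\operatorname{cv}(b)$. Coverage and (b) give
\[
\liminf_nQ_t^n(|T_n-t\pm b|\le k)\ge1-\alpha
\]
for both signs and every $t$. Consider the loss
\[
l(x)=\tfrac12\ind\{|x+b|>k\}+\tfrac12\ind\{|x-b|>k\}
=\tfrac12\ind\{|x|>k+b\}+\tfrac12\ind\{|x|>k-b\}.
\]
By the first expression, $\limsup_n\E_t[l(T_n-t)]\le\alpha$ for every $t$. By the second, (M) applies. Hence $\Pr(|N(b,1)|>k)\le\alpha$, which contradicts $k<\operatorname{cv}(b)$.

\emph{Step 5: estimators.} It suffices to consider subsequences along which $w/(2\sigma_n)\to b$. If $b=\infty$, use (b)--(d) with $t=0$ and the inequality
\[
\tfrac12\min(x^2,1)+\tfrac12\min\{(x-1)^2,1\}\ge\tfrac14
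\]
at $x=(\tilde\theta_n-\theta_0)/w$. The maximal risk is then at least $\{1+o(1)\}w^2/4$.

If $b<\infty$, put $T_n=(\tilde\theta_n-\theta_0-w/2)/\sigma_n$. For every $M>0$,
\[
\tfrac12\sum_\pm\min\{(x\pm b)^2,\,2M+2b^2\}\ge\min(x^2,M)+b^2 .
\]
The losses on the left are bounded and Lipschitz. By (b)--(d), the maximal risk divided by $\sigma_n^2$ is thus at least $\E_t[\min\{(T_n-t)^2,M\}]+b^2-o(1)$ for every $t$. Apply (M) and let $M\to\infty$ to obtain the bound $1+b^2$. This proves (iii).
\end{proof}

\subsection{Theorem \ref{thm:cf}}

\begin{proof}
There is a nonrandom sequence $\beta_n\to0$ such that, with probability tending to one, $R_\ell$, $1/(\sqrt nR_\ell)$ and $\sqrt nR_\ell\|\hat e_\ell-e\|$ are all at most $\beta_n$. Theorem \ref{thm:upper} holds along every sequence of first stages that satisfy these bounds and the inequalities in Assumptions \ref{a:R} and \ref{a:e}. Its remainders are therefore uniform over such first stages. Conditioning on the data outside fold $\ell$ gives
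\[
\hat\theta_\ell-\theta=\mathbb P_\ell\psi_\ell+B_\ell+o_p(n^{-1/2}),\qquad
\hat w_\ell=w_\ell+o_p(n^{-1/2}),\qquad \hat V_\ell=V_\ell+o_p(1).
\]
Here $\mathbb P_\ell$ is the fold mean, $\psi_\ell$ and $V_\ell$ are given by \eqref{eq:psi}, and $|B_\ell|\le w_\ell/2$.

By Proposition \ref{prop:regret}(iii), $\psi_\ell-\psi^0$ has conditional mean zero and conditional standard deviation $O(w_\ell/R_\ell)$. Hence $\mathbb P_\ell(\psi_\ell-\psi^0)=O_p(\omega_\ell^2w_\ell)$ and $V_\ell-V^0=O(w_\ell/R_\ell)$. Averaging over folds gives
\begin{align*}
\hat\theta^{\rm cf}-\theta&=\Pn\psi^0+\sum_\ell\frac{n_\ell}nB_\ell+O_p\Big(\sum_\ell\omega_\ell^2w_\ell\Big)+o_p(n^{-1/2}),\\
\sqrt{\hat V^{\rm cf}/n}&=\sqrt{V^0/n}+O_p\Big(\sum_\ell\omega_\ell^2w_\ell\Big)+o_p(n^{-1/2}).
\end{align*}
Since $\omega_\ell=o_p(1)$, the expansion and the length follow. The bound $\bar w\le r_*\bar R$ follows from $w_\ell\le r_*R_\ell$ and Jensen's inequality.

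The $O_p$ terms are of smaller order than the allowance $\sum_\ell(n_\ell/n)\omega_\ell w_\ell$. So, outside an event of vanishing probability, the interval contains $\theta$ whenever $|\Pn\psi^0|\le z_{1-\alpha/2}\sqrt{V^0/n}-o_p(n^{-1/2})$. By the Lindeberg theorem, this event has probability tending to $1-\alpha$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica}, 86.

Armstrong, T. B. and Koles\'ar, M. (2020). Simple and honest confidence intervals in nonparametric regression. \emph{Quantitative Economics}, 11.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39.

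Chen, X., Chen, Z., and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. arXiv:2612.28523.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.

Ekeland, I. and Temam, R. (1976). \emph{Convex Analysis and Variational Problems}. North-Holland.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica}, 80.

Imbens, G. W. and Manski, C. F. (2004). Confidence intervals for partially identified parameters. \emph{Econometrica}, 72.

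Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Annals of Statistics}, 37.

Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113.

Levis, A. W., Bonvini, M., Zeng, Z., Keele, L., and Kennedy, E. H. (2025). Covariate-assisted bounds on causal effects with instrumental variables. \emph{Journal of the Royal Statistical Society B}, 87.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44.

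Manski, C. F. (2007). Minimax-regret treatment choice with missing outcome data. \emph{Journal of Econometrics}, 139.

Martins, A. and Astudillo, R. (2016). From softmax to sparsemax: A sparse model of attention and multi-label classification. \emph{Proceedings of ICML}.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103.

Park, G. (2026). Debiased machine learning when nuisance parameters appear in indicator functions. arXiv:2403.15934, version of October 8, 2026; first posted March 2024.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ponomarev, K. and Semenova, V. (2024). On the lower confidence band for the optimal welfare in policy learning. arXiv:2410.07443.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics}, 18.

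Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89.

Scarf, H. (1958). A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press.

Shi, C., Lu, W., and Song, R. (2020). Breaking the curse of nonregularity with subagging: Inference of the mean outcome under optimal treatment regimes. \emph{Journal of Machine Learning Research}, 21.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

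Xu, S. and Guo, X. (2025). Optimal inference of the mean outcome under optimal treatment regime. Preprint.

\endgroup
\end{document}
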